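# TOTALLY DISCONNECTED CHEBYSHEV SUNS IN $\ell_1(\mathfrak c)$

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For a point $z$ of a set $S$ in a normed linear space, let $S_z$ consist of those points of the space to which $z$ is a nearest point of $S$. Phelps [10, Lemmas 3.1 and 3.3] proved that a proximinal set in a smooth space is convex precisely when every $S_z$ is a cone with vertex $z$, and he noted that smoothness cannot be dropped. Proximinal sets with this cone property are now called *strict suns*. Their nearest points are characterized by Kolmogorov's criterion, and they take the place of convex sets in nonlinear approximation [2; 12]. A basic question is how much of convexity they retain, and the first test is whether they are connected.

Connectedness is known in many spaces, even for *suns*, in which a ray is required for only one nearest point of each given point. Suns in finite-dimensional spaces are connected (Koshcheev [7]) and indeed path connected (Brown [3]), as are suns in $c_0$ (Alimov [1]). The known counterexamples concern weaker conditions. Koshcheev [8] found a disconnected sun in a Banach space, and Tsar'kov [11] found a sun in dimension four which meets a ball in a disconnected set. Dunham [4] and Klee [6] found disconnected sets with unique nearest points, but these have isolated points and are not suns. To our knowledge, no disconnected strict sun was known.

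We show that in nonseparable Banach spaces the cone property does not imply connectedness, even when nearest points are unique and every $S_z$ is a straight line. The space $\ell_1(\mathfrak c)$ and the space of measures on $[0,1]$ each contain an infinite, *totally disconnected* set of this kind. More generally, every nonempty closed set $A$ in a Banach space $F$ is the trace on $F$ of such a set in $F\oplus_1\ell_1(\kappa)$, for a suitable uncountable $\kappa$, and the components of this set are those of $A$ together with single points.

As in Klee's construction [6], each new point of the set is obtained by moving an uncovered point along an unused coordinate. The difficulty here is that the set can have no isolated points, and unwanted nearest points may appear in the limit. We remove this difficulty before choosing the set. We partition the space into lines and construct an equivalent metric which agrees with the norm along these lines and is strictly smaller for every other pair of points.

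In the last section the same metric is used to show that every nonempty topological space has the weak homotopy type of such a set in some $\ell_1(\kappa)$. We do not settle the corresponding questions for separable spaces.

**2. Definitions and remarks.** All linear spaces are real. We write $\operatorname{dist}$ for distance in the norm, so that
$$S_z=\{x:\|x-z\|=\operatorname{dist}(x,S)\}.$$
A set is *proximinal* if every point has a nearest point in it, and *Chebyshev* if that point is always unique. For Chebyshev sets the notions of sun and strict sun coincide. We call a Chebyshev set *ruled* if each $S_z$ is a straight line through $z$. A ruled set is thus a Chebyshev sun.

A strict sun $S$ is subject to one well known restriction: it has no nonempty proper subset $P$ which is both proximinal and relatively open. Indeed, take $q\in S\setminus P$ and let $z$ be nearest to $q$ in $P$. The points of $[z,q]$ close to $z$ lie in $S_z$, so the cone property gives $q\in S_z$, which is absurd. In particular, a strict sun with more than one point has no isolated points.

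From now on $F$ is a Banach space and $\kappa$ is an infinite cardinal such that
$$\kappa^{\aleph_0}=\kappa,\qquad \operatorname{card}F\le\kappa .$$
There are arbitrarily large cardinals with $\kappa^{\aleph_0}=\kappa$, the least being $\mathfrak c$. We identify $\kappa$ with the set of smaller ordinals and put
$$E=F\oplus_1\ell_1(\kappa).$$
Let $e_\alpha$ $(\alpha<\kappa)$ be the unit vectors of $\ell_1(\kappa)$. For $\beta\le\kappa$, let $E_\beta$ be the closed span of $F$ and the $e_\alpha$ with $\alpha<\beta$, and let $\pi_\beta$ be the coordinate projection onto $E_\beta$. If $\gamma$ is a limit ordinal, then $\pi_\beta x\to\pi_\gamma x$ as $\beta\uparrow\gamma$.

The space $E$ has cardinality $\kappa$. By König's theorem $\kappa$ has uncountable cofinality, so every separable subset of $E$ lies in some $E_\beta$ with $\beta<\kappa$.

**3. Lines and an auxiliary metric.**

**Lemma 3.1.** *Let $\Gamma\subseteq\kappa$ have cardinality $\kappa$. There are a set $\Lambda\subseteq\Gamma$ and points $p_\beta\in E_\beta$ $(\beta\in\Lambda)$ such that the lines $L_\beta=p_\beta+\mathbb Re_\beta$ partition $E$.*

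**Proof.** Well-order $E$ in type $\kappa$ and consider the indices $\beta\in\Gamma$ in turn. If the lines already chosen do not cover $E_\beta$, put $\beta$ in $\Lambda$ and let $p_\beta$ be the first uncovered point of $E_\beta$. The earlier lines lie in $E_\beta$, while $L_\beta\cap E_\beta=\{p_\beta\}$. Hence the lines are disjoint.

Suppose a point $z\in E_\gamma$, $\gamma<\kappa$, is never covered. Then every $\beta\in\Gamma$ with $\beta\ge\gamma$ belongs to $\Lambda$, and $p_\beta$ precedes $z$. This gives $z$ a set of predecessors of cardinality $\kappa$, which is impossible. ∎

**Theorem 3.2.** *Given a partition as in Lemma 3.1, there is a metric $d$ on $E$ with the following properties.*

(a) $\frac12\|z-z'\|\le d(z,z')\le\|z-z'\|$ *for all $z,z'$.*

(b) *For $z\ne z'$, we have $d(z,z')=\|z-z'\|$ if and only if $z$ and $z'$ lie on the same line $L_\beta$.*

(c) *If $\beta\in\Lambda$, $x\in E_\beta$ and $t\in\mathbb R$, then $d(p_\beta+te_\beta,x)=|t|+d(p_\beta,x)$.*

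(d) *If $\beta<\kappa$, $x,x'\in E_\beta$ and $t\in\mathbb R$, then $d(x'+te_\beta,x)\ge d(x',x)+\frac12|t|$.*

We write
$$\delta(z,z')=\|z-z'\|-d(z,z').$$
The metric is built one coordinate at a time by the next lemma. Part (i) of the lemma is what preserves strict inequalities at limit ordinals.

**Lemma 3.3.** *Let $d$ be a metric on $E_\beta$ satisfying* (a). *If $\beta\in\Lambda$, assume also that $\delta(x,p_\beta)>0$ for all $x\neq p_\beta$ in $E_\beta$. Then $d$ extends to a metric on $E_{\beta+1}$ which satisfies* (a), *satisfies* (c) *and* (d) *for this $\beta$, and has the following properties for $x,x'\in E_\beta$:*

(i) $\delta(x+te_\beta,x'+te_\beta)\ge\exp(-|t|)\,\delta(x,x')$;

(ii) $\delta(x+te_\beta,x'+te_\beta)>0$ *if $x\ne x'$ and $t\ne0$;*

(iii) *for $t\ne t'$, $\delta(x+te_\beta,x+t'e_\beta)=0$ if and only if $\beta\in\Lambda$ and $x=p_\beta$.*

**Proof.** If $\beta\in\Lambda$, put $p=p_\beta$ and $h(x)=\|x-p\|$. Otherwise put $p=0$ and $h(x)=1+\|x\|$. In either case let
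$$m(x)=h(x)-d(x,p).$$
Then $m(x)>0$, except when $\beta\in\Lambda$ and $x=p$. Let $\mathcal F$ be the set of functions on $E_\beta$ which vanish at $p$ and are 1-Lipschitz for $d$. Every $f\in\mathcal F$ satisfies $h-|f|\ge m$.

For $|\xi|\le\eta$ and $s\ge0$, define
$$a(s)=\frac{1-\exp(-s)}2,\qquad \Phi(\xi,\eta,s)=\xi+s-a(s)\frac{\xi+\eta}{1+2\eta}.$$
Put $\lambda=a(s)/(1+2\eta)$. Differentiation gives
$$\Phi_\xi=1-\lambda\ge\exp(-s),\qquad |\Phi_\eta|=\lambda\frac{|1-2\xi|}{1+2\eta}\le\lambda-\frac{2a(s)(\eta-|\xi|)}{(1+2\eta)^2},\tag{1}$$
and, since $\eta-|\xi|\le\xi+\eta\le2\eta$,
$$\frac12\le\Phi_s\le1-\frac{\exp(-s)(\eta-|\xi|)}{2(1+2\eta)}.\tag{2}$$

For $f\in\mathcal F$ define functions on $E_{\beta+1}$ by
$$\hat f(x+te_\beta)=\Phi(f(x),h(x),|t|),\qquad g(x+te_\beta)=(\operatorname{sgn}t)\,\Phi(0,h(x),|t|),$$
and set
$$d(z,z')=\max\Big\{\tfrac12\|z-z'\|,\ |g(z)-g(z')|,\ \sup_{f\in\mathcal F}|\hat f(z)-\hat f(z')|\Big\}.$$
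This expression satisfies the triangle inequality. It extends the given metric, because $\hat f=f$ and $g=0$ on $E_\beta$.

First compare $z=x+te_\beta$ with $z'=x'+te_\beta$. Put $s=|t|$, $N=\|x-x'\|$ and $H=\max(h(x),h(x'))$. We integrate (1) along the segment from $(f(x),h(x))$ to $(f(x'),h(x'))$, which lies in the convex set $|\xi|\le\eta$. Along it $\xi$ changes by at most $d(x,x')\le N$, and $\eta$ changes by at most $N$. Since $(1-\lambda)d(x,x')+\lambda N=N-(1-\lambda)\delta(x,x')$, we obtain
$$|\hat f(z)-\hat f(z')|\le N-\exp(-s)\,\delta(x,x').$$
Moreover, $\eta-|\xi|$ is concave, so its mean over the segment is at least $\frac12(m(x)+m(x'))$. Hence also
$$|\hat f(z)-\hat f(z')|\le N\Big(1-a(s)\frac{m(x)+m(x')}{(1+2H)^2}\Big).$$
Both bounds are independent of $f$, and the case $f=0$ shows that they hold for $g$. As $\frac12N\le N-\delta(x,x')$, the first bound gives (i). The second gives (ii), because $m$ has at most one zero.

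Next fix $x$. By (2), the functions $\hat f(x+te_\beta)$ and $g(x+te_\beta)$ are continuous in $t$, and for $t\ne0$ their derivatives have modulus at most
$$1-\frac{\exp(-|t|)\,m(x)}{2(1+2h(x))}.$$
Thus $d(x+te_\beta,x+t'e_\beta)\le|t-t'|$, with strict inequality if $t\ne t'$ and $m(x)>0$. If $\beta\in\Lambda$ and $x=p$, equality holds, since $g(p+te_\beta)=t$. This proves (iii). Property (a) now follows from the triangle inequality.

If $\beta\in\Lambda$, the choice $f=-d(\cdot,p)$ gives $\hat f(p+te_\beta)-\hat f(x)=|t|+d(p,x)$. Together with the triangle inequality, this proves (c). Finally, (2) gives $\hat f(x'+te_\beta)\ge f(x')+\frac12|t|$, and the choice $f=d(\cdot,x)-d(p,x)$ proves (d). ∎

**Proof of Theorem 3.2.** On $E_0=F$ let $d$ be half the norm distance. At successor ordinals apply Lemma 3.3. At a limit ordinal $\gamma$, extend $d$ by continuity from the dense subspace $\bigcup_{\beta<\gamma}E_\beta$; this preserves (a).

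Once $d$ is defined on $E_\gamma$, we must check that distinct points $z,z'\in E_\gamma$ with $\delta(z,z')=0$ lie on a common line $L_\alpha$, $\alpha<\gamma$. This supplies the hypothesis of Lemma 3.3 at the next step, since $p_\gamma$, when defined, lies on no earlier line. For $\gamma=\kappa$ it proves the "only if" part of (b). The "if" part is contained in (iii).

Let $w$ be a nonzero component of $z'-z$, lying either in $F$ or in some $\mathbb Re_\alpha$. Then
$$\|w\|+\|z'-z-w\|=d(z,z')\le d(z,z+w)+\|z'-z-w\|,$$
so $\delta(z,z+w)=0$. Put $\beta_0=0$ if $w\in F$, and $\beta_0=\alpha+1$ if $w\in\mathbb Re_\alpha$. For $\beta_0\le\beta\le\gamma$ let
$$\delta_\beta=\delta(\pi_\beta z,\pi_\beta z+w).$$
Induction on $\beta'$, using (i) at successors and continuity at limits, gives
$$\delta_{\beta'}\ge\exp\big(-\|\pi_{\beta'}z-\pi_\beta z\|\big)\,\delta_\beta\qquad(\beta_0\le\beta\le\beta'\le\gamma).$$
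Since $\delta_\gamma=0$, every $\delta_\beta$ vanishes.

This excludes $w\in F$, for then $\delta_0=\frac12\|w\|$. So $w\in\mathbb Re_\alpha$. By (iii), the equality $\delta_{\alpha+1}=0$ implies that $\alpha\in\Lambda$ and $\pi_\alpha z=p_\alpha$. By (ii), for $\alpha<\beta<\gamma$ the equality $\delta_{\beta+1}=0$ implies that the $\beta$th coordinate of $z$ is zero. Therefore $z\in L_\alpha$. The lines are disjoint, so $z'-z$ has no other nonzero component, and $z'\in L_\alpha$. ∎

**4. Disconnected suns.** Fix lines and a metric as in §3. By an *admissible chain* we mean an increasing family of nonempty closed sets $M_\beta\subseteq E_\beta$ $(\beta\le\kappa)$ such that:

(A1) At a limit ordinal $\gamma$, the set $M_\gamma$ is the closure of $\bigcup_{\beta<\gamma}M_\beta$.

(A2) If $\beta\in\Lambda$, then $M_{\beta+1}=M_\beta\cup\{y_\beta\}$, where
$$r_\beta=d(p_\beta,M_\beta),\qquad y_\beta=p_\beta-r_\beta e_\beta .$$

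(A3) If $\beta\in\kappa\setminus\Lambda$, then $d(x,M_{\beta+1})=d(x,M_\beta)$ for all $x\in E_\beta$.

**Lemma 4.1.** *The last member $S=M_\kappa$ of an admissible chain is ruled, and $S\cap F=M_0$.*

**Proof.** If $\beta\in\Lambda$ and $x\in E_\beta$, then (c) gives $d(x,y_\beta)=r_\beta+d(x,p_\beta)\ge d(x,M_\beta)$. So the equality in (A3) holds at every step, and by induction
$$d(x,S)=d(x,M_\beta)\qquad(x\in E_\beta).$$
In particular $S\cap F=M_0$.

Let $x=p_\beta+te_\beta$ be a point of $L_\beta$. By (b) and (c),
$$d(x,y_\beta)=\|x-y_\beta\|=|t+r_\beta|\le|t|+r_\beta=d(x,M_\beta).$$
Hence $d(x,S)=d(x,M_{\beta+1})=\|x-y_\beta\|$. It follows that $y_\beta$ is the only point of $S$ on $L_\beta$. For any other $y\in S$, property (b) gives
$$\|x-y\|>d(x,y)\ge\|x-y_\beta\|.$$
Thus $y_\beta$ is the unique nearest point to every point of $L_\beta$. Since the lines partition $E$, the set $S$ is Chebyshev and $S_{y_\beta}=L_\beta$. ∎

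**Theorem 4.2.** *Let $A$ be a nonempty closed subset of a Banach space $F$, and let $\kappa$ be an infinite cardinal with $\kappa^{\aleph_0}=\kappa\ge\operatorname{card}F$. Then $F\oplus_1\ell_1(\kappa)$ contains a ruled set $S$ such that $S\cap F=A$ and the following holds. Whenever $y\in S\setminus A$ and $y'\in S\setminus\{y\}$, the set $S$ is the union of two sets at positive distance from each other, one containing $y$ and the other $y'$.*

*Consequently, the components of $S$ are the components of $A$ and the points of $S\setminus A$.*

**Proof.** Take $\Gamma=\kappa$. Let $S$ be the last member of the admissible chain with $M_0=A$ in which nothing is added at the steps $\beta\notin\Lambda$. By Lemma 4.1, only the separation property remains to be proved.

Call $\alpha$ *proper* if $\alpha\in\Lambda$ and $r_\alpha>0$, and put
$$D_\beta=A\cup\{y_\alpha:\alpha<\beta,\ \alpha\text{ proper}\}.$$
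This set is dense in $M_\beta$, because $y_\alpha\in M_\alpha$ when $r_\alpha=0$. If $\alpha$ is proper and $q\in M_\alpha$, then
$$d(y_\alpha,q)=r_\alpha+d(p_\alpha,q)\ge2r_\alpha.\tag{3}$$
If in addition $a\in M_\alpha$ and $d(p_\alpha,a)\le(1+\varepsilon)r_\alpha$, the triangle inequality gives
$$d(a,q)\le(1+\varepsilon)\,d(y_\alpha,q).\tag{4}$$

The distances $r_\alpha$ need not be attained. To make the resulting errors summable, we work with countably many indices. Choose a countable set $J$ of proper indices such that, with
$$T=A\cup\{y_\alpha:\alpha\in J\},\qquad T_\beta=T\cap D_\beta,$$
we have $y,y'\in\overline T$ and $d(p_\alpha,T_\alpha)=r_\alpha$ for every $\alpha\in J$. To do so, begin with the indices of sequences in $D_\kappa$ converging to $y$ and $y'$. For each index $\alpha$ obtained, add the indices of a minimizing sequence for $p_\alpha$ in $D_\alpha$, and repeat countably often.

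Choose $\varepsilon_\alpha>0$ with $\prod_{\alpha\in J}(1+\varepsilon_\alpha)\le2$. For $\alpha\in J$ choose $a_\alpha\in T_\alpha$ with $d(p_\alpha,a_\alpha)\le(1+\varepsilon_\alpha)r_\alpha$, and call it the *parent* of $y_\alpha$. Starting at $z\in T$ and passing repeatedly to parents, we reach $A$ in finitely many steps, since the indices decrease. Let $\rho_\beta z$ be the first point of this sequence which lies in $T_\beta$.

Each $\rho_\beta$ is 2-Lipschitz for $d$. To see this, take two points of $T$. As long as they are distinct and not both in $T_\beta$, replace the later one by its parent, counting the points of $A$ as earliest. This does not change their images under $\rho_\beta$. By (4), replacing $y_\alpha$ multiplies their distance by at most $1+\varepsilon_\alpha$, and no index is used twice. The process ends with two equal points or with the two images, which proves the claim.

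Hence $\rho_\beta$ extends to a 2-Lipschitz map from $\overline T$ to $\overline{T_\beta}$. The map $\rho_\kappa$ is the identity, and $\rho_0$ takes values in $A$. Say that $z\in\overline T$ *passes through* $\alpha$ if $\alpha\in J$ and $\rho_{\alpha+1}z=y_\alpha$. The following statements are clear on $T$ and extend to $\overline T$ by the uniform Lipschitz bound:

- $\rho_{\alpha+1}z=\rho_\alpha z$ unless $z$ passes through $\alpha$;
- at a limit ordinal $\gamma$, $\rho_\beta z\to\rho_\gamma z$ as $\beta\uparrow\gamma$.

Since $y\notin A$, we have $\rho_\kappa y\ne\rho_0y$, so $y$ passes through some index $\alpha_0$. If $y$ and $y'$ passed through exactly the same indices, induction would give $\rho_\beta y=\rho_\beta y'$ for every $\beta>\alpha_0$, and hence $y=y'$. We may therefore fix an index $\alpha$ through which exactly one of them passes.

Define $\chi:D_\kappa\to\{0,1\}$ as follows. Put $\chi=0$ on $D_\alpha$ and $\chi(y_\alpha)=1$. Let $\gamma>\alpha$ be proper. If $\gamma\in J$, put $\chi(y_\gamma)=\chi(a_\gamma)$. If $\gamma\notin J$, let $\chi(y_\gamma)$ be a value $i$ for which
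$$d\big(p_\gamma,\{a\in D_\gamma:\chi(a)=i\}\big)=r_\gamma;$$
at least one of the two values has this property.

By induction on $\gamma$, any two points of $D_\gamma$ with different values of $\chi$ have $d$-distance at least
$$2r_\alpha\prod_{\beta\in J,\ \beta<\gamma}(1+\varepsilon_\beta)^{-1}\ge r_\alpha.$$
For $\gamma=\alpha+1$ this follows from (3). When $y_\gamma$ is added it follows from (4), with $\varepsilon=\varepsilon_\gamma$ if $\gamma\in J$ and with arbitrarily small $\varepsilon$ otherwise. At a limit ordinal, $D_\gamma$ is the union of its predecessors.

The closures of the two level sets of $\chi$ therefore partition $S$ and lie at positive distance, so $\chi$ extends continuously to $S$. We have $\chi=\chi\circ\rho_{\alpha+1}$ on $T$, and hence on $\overline T$. Thus a point of $\overline T$ has $\chi=1$ precisely when it passes through $\alpha$. It follows that $\chi(y)\ne\chi(y')$. ∎

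**Corollary 4.3.** *Each of the spaces $\ell_1(\mathfrak c)$ and $C[0,1]^*$ contains an infinite, totally disconnected Chebyshev sun.*

**Proof.** Take $A=\{0\}$ and $\kappa=\mathfrak c$. For the first space let $F=\mathbb R$. For the second let $F$ be the space of signed measures without atoms; it has cardinality $\mathfrak c$, and $C[0,1]^*=F\oplus_1\ell_1([0,1])$. The resulting set is infinite because finitely many lines cannot cover the space. ∎

Every complete metric space is isometric to a closed subset of a Banach space, so Theorem 4.2 also gives the following.

**Corollary 4.4.** *Every nonempty connected complete metric space is isometric to a component of a Chebyshev sun in a nonseparable Banach space.*

**5. Homotopy types.** So far nothing has been added at the steps outside $\Lambda$. We now use these steps to fill in spheres.

**Theorem 5.1.** *Every nonempty topological space has the weak homotopy type of a ruled set in $\ell_1(\kappa)$, for some uncountable cardinal $\kappa$. For a simplicial complex with at most $\mathfrak c$ vertices one may take $\kappa=\mathfrak c$.*

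We use McCord's nerve theorem [9]: *if a space has a point-finite open cover in which every nonempty finite intersection is weakly contractible, then the space is weakly homotopy equivalent to the nerve of the cover.* Here a nonempty space is weakly contractible if every map into it from a sphere $S^n$, $n\ge0$, is homotopic to a constant.

Every space has the weak homotopy type of a simplicial complex $K$. We may assume that *every nonempty set of pairwise adjacent vertices of $K$ is finite and is a simplex.* Indeed, $K$ is homotopy equivalent to the telescope $\bigcup_n|K^{(n)}|\times[n,\infty)$ of its skeleta [5, proof of Lemma 2.34]. The cells of the telescope are $\tau\times\{n\}$ and $\tau\times[n,n+1]$ with $\dim\tau\le n$, and such a cell is a face only of cells of dimension at most $n+1$. There is therefore no infinite chain of cells, and the barycentric subdivision has the required property. If $K$ had at most $\mathfrak c$ vertices, so does the new complex.

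Choose an infinite $\kappa=\kappa^{\aleph_0}$ no smaller than the number of vertices, and let $F=\ell_1(\kappa)$. Then $E$ is isometric to $\ell_1(\kappa)$. Partition $\kappa$ into a set $\Gamma$ and sets $\Gamma_\sigma$, one for each simplex $\sigma$ of $K$. Take all of these to have cardinality $\kappa$, so that each is cofinal. Construct the lines and the metric $d$ from $\Gamma$. The theorem will follow from two lemmas.

**Lemma 5.2.** *For each vertex $v$ there is an increasing family of closed sets $M^v_\beta\subseteq E_\beta$ $(\beta\le\kappa)$, in which each limit term is the closure of the union of its predecessors, such that:*

(i) *the sets $M_\beta=\bigcup_vM_\beta^v$ form an admissible chain;*

(ii) $d(M^v_\beta,M^w_\beta)\ge1$ *whenever $v$ and $w$ are distinct and not adjacent;*

(iii) $\bigcap_{v\in\sigma}M_0^v\ne\emptyset$ *for every simplex $\sigma$;*

(iv) *if $\beta\in\Gamma_\sigma$ and $v\in\sigma$, then*
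$$M^v_{\beta+1}=\{x+se_\beta:\ x\in E_\beta,\ s\ge2d(x,M^v_\beta)\}.$$

**Proof.** Whenever (ii) holds, a set of $d$-diameter less than 1 meets only finitely many of the $M^v_\beta$, because the corresponding vertices are pairwise adjacent. The family is then locally finite, and its union is closed.

Choose distinct coordinate vectors $b_\sigma\in F$, and put $M_0^v=\{b_\sigma:v\in\sigma\}$. These vectors have mutual $d$-distance 1, so (ii) and (iii) hold. At limit ordinals take closures of unions. This preserves (ii), and local finiteness gives (A1). At a step $\beta\in\Gamma\setminus\Lambda$ add nothing.

If $\beta\in\Lambda$, add the point $y_\beta$ of (A2) to one of the sets $M^v_\beta$, chosen as follows. If $r_\beta\ge\frac12$, any $v$ will do, since $d(y_\beta,M_\beta)=2r_\beta\ge1$. If $r_\beta<\frac12$, a $d$-ball about $p_\beta$ of radius strictly between $r_\beta$ and $\frac12$ meets only finitely many of the sets. We can then choose $v$ with $d(p_\beta,M_\beta^v)=r_\beta$. For $q\in E_\beta$ we have
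$$d(y_\beta,q)=d(p_\beta,M^v_\beta)+d(p_\beta,q)\ge d(q,M^v_\beta),$$
so (ii) is preserved.

If $\beta\in\Gamma_\sigma$, use the formula in (iv) for $v\in\sigma$ and leave the other sets unchanged. For $x+se_\beta\in M^v_{\beta+1}$ and $q\in E_\beta$, property (d) gives
$$d(x+se_\beta,q)\ge d(x,q)+\tfrac12s\ge d(q,M^v_\beta).$$
This proves (A3). It also preserves (ii), since two distinct nonadjacent vertices cannot both lie in $\sigma$. ∎

Put $S=M_\kappa$ and $M^v=M^v_\kappa$. Since $\kappa$ has uncountable cofinality, $M^v=\bigcup_{\beta<\kappa}M^v_\beta$. Define
$$U^v=\{y\in S:\operatorname{dist}(y,M^v)<\tfrac12\},\qquad U^\sigma=\bigcap_{v\in\sigma}U^v.$$

**Lemma 5.3.** *For every simplex $\sigma$, the set $U^\sigma$ is weakly contractible.*

**Proof.** The set is nonempty by (iii). Let $Q$ be a sphere and let $\varphi:Q\to U^\sigma$ be continuous. For $k\in Q$ put $V(k)=\{v:\varphi(k)\in M^v\}$, a nonempty set.

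The compact set $\varphi(Q)$ meets only finitely many $M^v$, each in a separable set. By compactness and uncountable cofinality, there is $\beta_0<\kappa$ such that, for all $k\in Q$,
$$\varphi(k)\in M^v_{\beta_0}\quad(v\in V(k)),\qquad \operatorname{dist}(\varphi(k),M^v_{\beta_0})<\tfrac12\quad(v\in\sigma).$$

Cover $Q$ by open sets $O_1,\dots,O_n$ whose images have diameter less than $\frac12$. By (ii), the vertices in
$$\sigma_i=\sigma\cup\bigcup_{k\in O_i}V(k)$$
are pairwise adjacent, so $\sigma_i$ is a simplex. Choose continuous functions $\theta_i:Q\to[0,1]$, vanishing outside $O_i$, with $\max_i\theta_i=1$ everywhere. Choose $\beta_i\in\Gamma_{\sigma_i}$ with $\beta_0<\beta_1<\dots<\beta_n$, and put
$$w(k)=\sum_{i=1}^n\theta_i(k)e_{\beta_i}.$$
Adding the terms one at a time and using (iv), we find that
$$M^v_{\beta_0}+t\,w(k)\subseteq M^v_{\beta_n+1}\qquad(v\in\sigma\cup V(k),\ 0\le t\le1).$$
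Taking $v\in V(k)$ shows that the homotopy $\varphi+tw$ stays in $S$. Taking $v\in\sigma$ shows that it stays in $U^\sigma$.

We claim that its end $\psi=\varphi+w$ takes values in $M^v_{\beta_n+1}$ for every $v\in\sigma$. Given $k$, choose $i$ with $\theta_i(k)=1$. By the same argument, the point
$$x=\varphi(k)+\sum_{j<i}\theta_j(k)e_{\beta_j}$$
lies within $\frac12$ of $M^v_{\beta_i}$. Hence $x+e_{\beta_i}\in M^v_{\beta_i+1}$ by (iv), and adding the remaining terms gives the claim.

Finally choose $\beta\in\Gamma_\sigma$ with $\beta>\beta_n$, and let $R$ be twice the diameter of $\psi(Q)$. Translate $\psi$ along $e_\beta$ to $\psi+Re_\beta$, and then contract this map linearly to one of its values. Every point of the convex hull of $\psi(Q)$ lies within $R/2$ of $\psi(Q)$. By (iv), both homotopies therefore remain in $\bigcap_{v\in\sigma}M^v\subseteq U^\sigma$. ∎

**Proof of Theorem 5.1.** The set $S$ is ruled by Lemma 4.1, and the sets $U^v$ form an open cover of it. By (ii), vertices whose sets $U^v$ have a common point are pairwise adjacent. Hence the cover is point-finite and its nerve is contained in $K$. By (iii), the nerve is all of $K$. Lemma 5.3 and McCord's theorem complete the proof. ∎

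In all these examples the nearest-point map $P$ is discontinuous at every point outside $S$. Indeed, if $x$ and $x'$ lie on different lines, then $x-Px$ and $x'-Px'$ are multiples of different coordinate vectors, so their difference has norm $\operatorname{dist}(x,S)+\operatorname{dist}(x',S)$.

The use of a separate coordinate for each line also confines the method to nonseparable spaces. We do not know whether a separable Banach space can contain a disconnected strict sun.

**References**

1. A. R. Alimov, *Connectedness of suns in the space $c_0$*, Izv. Math. 69 (2005), 651–666.
2. A. R. Alimov and I. G. Tsar'kov, *Connectedness and solarity in problems of best and near-best approximation*, Russian Math. Surveys 71 (2016), 1–77.
3. A. L. Brown, *On the connectedness properties of suns in finite dimensional spaces*, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 1–15.
4. C. B. Dunham, *Chebyshev sets in $C[0,1]$ which are not suns*, Canad. Math. Bull. 18 (1975), 35–37.
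5. A. Hatcher, *Algebraic topology*, Cambridge University Press, 2002.
6. V. Klee, *Dispersed Chebyshev sets and coverings by balls*, Math. Ann. 257 (1981), 251–260.
7. V. A. Koshcheev, *The connectivity and approximative properties of sets in linear normed spaces*, Math. Notes 17 (1975), 114–119.
8. V. A. Koshcheev, *An example of a disconnected sun in a Banach space*, Math. Notes 26 (1979), 535–537.
9. M. C. McCord, *Homotopy type comparison of a space with complexes associated with its open covers*, Proc. Amer. Math. Soc. 18 (1967), 705–708.
10. R. R. Phelps, *Convex sets and nearest points*, Proc. Amer. Math. Soc. 8 (1957), 790–797.
11. I. G. Tsar'kov, *Solarity and connectedness of sets in the space $C[a,b]$ and in finite-dimensional polyhedral spaces*, Sb. Math. 213 (2022), 268–282.
12. L. P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys 28 (1973), no. 6, 1–66.
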